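# When Does Token Sampling Match Every Recurrent Model? A Theoretical Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient attention either keeps a sample of the tokens or compresses all of them into a small state. We determine how much is lost by choosing to sample. Fix any attention pattern, and any recurrent model that approximates it on all bounded $d$-dimensional values with $s$ bits of state. The model may be nonlinear and randomized. If the pattern is known in advance, a cache of $O_\delta(1+s/d)$ sampled tokens matches the model's error at every query, up to an additive $\delta$. This bound is independent of the sequence length $n$, although evicted tokens never return and the sampler never inspects a value when choosing them. A linear program therefore characterizes the memory that any such pattern requires. If the pattern is revealed online, the equivalence fails by a polynomial factor. In that setting, coming within a factor $h$ of the model's error costs a worst-case memory overhead of $n^{\Theta(1/h)}$.

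## 1 Introduction

Attention (Vaswani et al., 2017) keeps every value vector in case a later query needs it. One way to save memory is to select tokens, as in cache eviction (Zhang et al., 2023). Another is to merge them into a state, as in low-rank projection (Wang et al., 2020), linear attention (Katharopoulos et al., 2020) and state-space models (Gu & Dao, 2023). Merging appears much more general, since a state can hold sums, hashes or any other function of the values.

The Sampling Foundational Transformer (SFT) of Nguyen et al. (2024) takes the first route. It samples tokens without replacement using Gumbel-perturbed importance scores, and reads them through a leaky normalization with relative positional encodings. Its authors propose this one mechanism for point clouds, graphs and sequences, and argue that it is more versatile than a learned projection. Their proposal raises a general question. **Whenever some small-memory architecture can approximate an attention pattern, can a small token sample do so too?**

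The answer depends on when the pattern becomes known. Our contributions are:

- **Known patterns lose only a constant factor.** Every $s$-bit recurrent model is matched at every query by a Gumbel sampler with $O_\delta(1+s/d)$ tokens and a leaky readout (Theorem 4.3).
- **Their memory is characterized.** A linear program gives the optimal memory among all algorithms, up to a slack $\delta$ in the error and factors polynomial in $1/\delta$. This includes every nonnegative finite convolution filter (Section 5).
- **Online patterns admit a trade-off.** An overhead of $O(n^{1/(h+1)})$ suffices to come within a factor $h$ of the model's error (Theorem 4.4).
- **The trade-off is necessary.** An overhead of $n^{1/(2h+7)}$ can be required (Theorem 4.5). Deterministic recurrences that are linear in the values never have this advantage (Proposition 5.3).

Complete proofs are in Appendix B.

## 2 Related works

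**Memory of Attention.** Haris & Onak (2025) and Kochetkova et al. (2025) study streaming softmax attention. Liberty et al. (2026) and Chen et al. (2026a) give nearly tight worst-case bounds in terms of key and query norms. Closest to our question, Chen et al. (2026b) show that importance sampling is nearly optimal in the worst case under bounded cosine similarities. Their comparison class consists of weighted subsets, and they note that their lower bounds do not cover quantized or low-rank encodings. Haverbeck et al. (2026) obtain minimax rates for summaries made of weighted key–value pairs. We compare sampling with arbitrary encodings, separately for each pattern. The earlier bounds have better dependence on accuracy, and they also charge for storing keys.

**Recurrent and Streaming Models.** Li et al. (2021) study the approximation of filters by linear recurrent networks. Andersson & Yehudayoff (2025) study the memory of exact online convolution. Theorem 4.3 is similar in spirit to the reduction from turnstile streaming algorithms to linear sketches (Li et al., 2014), although the model and proof are different.

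**Sampling.** Our estimator uses inverse inclusion probabilities (Horvitz & Thompson, 1952), which Xie & Alanwar (2026) apply to cache eviction. Our scores are a truncated, time-dependent form of sensitivities (Langberg & Schulman, 2010). For Gumbel sampling without replacement, see Kool et al. (2019). The analysis of the estimator is standard. What is new is that good scores follow from the existence of any small recurrent model.

**Proof Techniques.** We use the information-complexity method of Bar-Yossef et al. (2004). Adding squared Hellinger distances across stages follows Jayram (2009) and Braverman et al. (2016), and Lemma B.2 is an elementary form of a bound of Kabanov et al. (1986). We also borrow randomly shifted grids (Arora, 1998), hierarchical merging (Bentley & Saxe, 1980), the counting argument of Johnson (1962), and the idea of following a sampled item through the rest of a stream (Alon et al., 1999).

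## 3 Background

A leaky attention head returns $\sum_j\kappa_q(j)v_j/(\sum_j\kappa_q(j)+C_q)$, where $\kappa_q(j)\ge0$ is any score and $C_q\ge0$ is the leak. This includes softmax and the maxout–ReLU head of SFT, with arbitrary masks and relative encodings. Only the resulting weights matter here.

**Definition 3.1 (pattern).** A *pattern* consists of a finite rooted tree of depth $n$ and a finite set of queries. A node $t$ at depth $|t|$ is a *context*: it describes the first $|t|$ tokens except for their values. Each query $q$ has a non-root node $t(q)$ and weights $a_q(j)\ge0$ for $j\le|t(q)|$, with sum at most one. On values $v_j\in[-1,1]^d$, its answer is
$$y_q=\sum_j a_q(j)v_j .$$
The pattern is *scheduled* if the tree is a path.

Convolutions, position-only attention and attention with all keys and queries given in advance are scheduled. A branching tree describes online decoding, where future keys and queries are unknown. A node may carry many queries.

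**Definition 3.2 (recurrent model).** A model with $s$ bits has a random seed $\omega$, a fixed initial state, and arbitrary measurable update and output maps
$$M_t=F_t(M_{t^-},v_{|t|},\omega)\in\{0,1\}^s,\qquad \hat y_q=G_q(M_{t(q)},\omega),$$
where $t^-$ is the parent of $t$.

**Definition 3.3 (sampler).** A sampler with budget $k$ maintains sets $S_t\subseteq S_{t^-}\cup\{|t|\}$ of size at most $k$, starting from the empty set. They depend only on the context and a random seed. Its answer to $q$ is a function of $q$, the seed and $(v_j)_{j\in S_{t(q)}}$.

For either kind of algorithm, the error at $q$ is
$$e(q)=\sup_{v}\ \max_{c\in[d]}\ \mathbb E_\omega\big|\hat y_q[c]-y_q[c]\big| .$$
Both receive the current context and the seed for free. We measure only the memory spent on values.

## 4 Method

### 4.1 Overview

We first extract importance scores from a recurrent model, then sample with them. The following object connects the two steps.

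**Definition 4.1 (envelope).** An *envelope* is a family $u_t(j)\ge0$, $j\le|t|$, with $u_t(j)\le u_{t^-}(j)$ whenever $j<|t|$. Its *mass* and its *deficit* at $q$ are
$$K=\max_t\sum_j u_t(j),\qquad D_q(u)=\sum_j\big(a_q(j)-u_{t(q)}(j)\big)_+ .$$

Scores can only decrease because eviction is permanent.

### 4.2 Sampling Without Replacement

Fix an envelope and $\delta\in(0,1)$. Put $m=16/\delta^2$ and $k=\lceil2m\max(K,1)\rceil$. Give each position one independent standard Gumbel variable $g_j$. Call $j$ *eligible* at $t$ if
$$\log\big(m\,u_t(j)\big)+g_j>0 .$$
This has probability $\pi_t(j)=1-e^{-mu_t(j)}$. At each step, evict the tokens that are no longer eligible. Then admit the new token if it is eligible and fewer than $k$ tokens remain.

### 4.3 Attention Matrix Construction

For a query $q$ at node $t$, return
$$\hat y_q=\frac{\sum_{j\in S_t}w_jv_j}{W+(1-W)_+},\qquad w_j=\frac{\min\{a_q(j),u_t(j)\}}{\pi_t(j)},\qquad W=\sum_{j\in S_t}w_j .\tag{1}$$
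The leak $(1-W)_+$ prevents missing weight from being reassigned to the surviving tokens.

**Lemma 4.2.** *The sampler with readout (1) has error at most $D_q(u)+\delta$ at every query. If the original head is instead applied to the cache, with scores $\kappa_q(j)/\pi_t(j)$ and its original leak, the error is at most $4D_q(u)+\delta$. Both bounds also hold for the expected Euclidean error on values in a unit ball of any dimension.*

### 4.4 Theoretical Analysis Summary

Below, $C$ denotes an absolute constant and $\delta\in(0,1)$.

**Theorem 4.3 (scheduled patterns).** *Suppose a recurrent model with $s$ bits has errors $e(q)$ on a scheduled pattern. Then there is an envelope of mass at most $C\delta^{-5}s/d$ with $D_q(u)\le e(q)+\delta$ for all $q$. Consequently, one sampler with budget*
$$k\le C\left(\delta^{-2}+\delta^{-7}\frac sd\right)$$
*has error at most $e(q)+\delta$ at every query.*

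Neither the length nor the number of queries appears. The linear dependence on $s/d$ is necessary, as the delay pattern $y_t=v_{t-w}$ shows.

The difficulty is that a query can spread its weight over many time scales, each contributing very little. A separate argument for each scale loses a factor that grows with $n$. The scales also compete for the same tokens, so they cannot all be made hard everywhere. The proof has four steps.

- **Step 1:** Duality gives a measure on time and weights on the queries that an optimal envelope serves least well.
- **Step 2:** A recursive random input on a shifted grid assigns each token to a single time scale.
- **Step 3:** The information stored about all scales is charged to the same $s$ bits.
- **Step 4:** If the envelope mass were large, one could change some query's answer at all scales together while barely changing the law of the state.

The next two theorems treat online patterns.

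**Theorem 4.4 (online simulation).** *Suppose a recurrent model with $s$ bits has errors $e(q)$ on any pattern of depth $n$. For every integer $h\ge1$, a sampler with budget*
$$k\le C\,n^{1/(h+1)}\left(\delta^{-2}+h^4\delta^{-5}\frac sd\right)$$
*has error at most $h\,e(q)+\delta$ at every query.*

**Theorem 4.5 (online separation).** *Fix an integer $h\ge2$ and $\delta\in(0,1)$. For arbitrarily large $n$, there are a pattern of depth $n$ with scalar values and an integer $s\ge1$ such that:*

1. *a recurrent model with $s$ bits has error at most $1/h+\delta$ at every query;*
2. *every sampler with budget at most $s\,n^{1/(2h+5)}$ has error at least $1-\delta$ at some query, whatever its readout.*

Always answering zero has error one, so these samplers are almost useless in the worst case. Running $d$ copies of the model extends the separation to every dimension. Applying it with $h+1$ and small $\delta$ shows that the optimal exponent of $n$ in Theorem 4.4 lies between $1/(2h+7)$ and $1/(h+1)$.

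### 4.5 Complexity Analysis

Given the scores and attention weights, the costs are:

- updating the cache: $O(k)$ comparisons per token;
- answering a query: $O(kd)$ operations;
- storing the values to accuracy $\delta$: $O(kd\log(2/\delta))$ bits.

For a scheduled pattern with $Q$ queries and prescribed deficits, a minimum-mass envelope solves a linear program with $O(n^2+nQ)$ variables and constraints. Finding it does not require access to the recurrent model.

## 5 Consequences

Let $K(\varepsilon)$ be the least mass of an envelope with all deficits at most $\varepsilon$. Let $s(\varepsilon)$ be the least memory of a recurrent model with all errors at most $\varepsilon$.

**Corollary 5.1.** *For every scheduled pattern,*
$$s(\varepsilon)\ge\frac{\delta^5}{C}\,d\,K(\varepsilon+\delta),\qquad s(\varepsilon+\delta)\le\frac{C\log(2/\delta)}{\delta^2}\,d\,\big(1+K(\varepsilon)\big).$$

**Corollary 5.2.** *Consider $y_t=\sum_{i=0}^{w-1}a_iv_{t-i}$, with $a_i\ge0$, $\sum_i a_i\le1$ and zero padding. The supremum of $K(\varepsilon)$ over all sequence lengths is*
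$$\min\Big\{\sum_i f_i:\ f_0\ge\dots\ge f_{w-1}\ge0,\ \ \sum_i(a_i-f_i)_+\le\varepsilon\Big\}.$$

Thus the memory of a filter is governed by the area under its smallest approximate nonincreasing majorant, even for nonlinear randomized models.

**Proposition 5.3.** *On any pattern, suppose a deterministic model for scalar values has state in $\mathbb R^r$. Suppose its updates and outputs are linear in the state and values, with arbitrary context-dependent coefficients. Then a sampler with budget $O((r+1)/\delta^2)$ has error at most $e(q)+\delta$ at every query.*

This covers linear attention and linear state-space layers with context-dependent gates, even in exact arithmetic.

## 6 Conclusion

For a known attention pattern and fixed accuracy, token sampling is as memory-efficient as any recurrent architecture, up to a constant factor. This gives a precise sense in which the sampling approach of SFT is universal. For an online pattern, a recurrent model can use the values to decide which possible futures deserve memory, and this can save a polynomial factor.

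**Limitations and Future Works.**

- Our scores come from a linear program. We do not show that the linear scoring layer of SFT can represent or learn them, and we do not charge for the context they use.
- The results concern one attention operation on worst-case values. They do not address a particular data distribution.
- The powers of $\delta$ are not optimized. The online exponent is determined only up to an asymptotic factor of two.
- Theorem 4.5 does not cover eviction rules that inspect the values.

## A Notations

We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $a_q(T)=\sum_{j\in T}a_q(j)$. Mutual information $\mathrm I$, entropy $\mathrm{Ent}$ and divergence $\mathrm{KL}$ are in nats, so a state has entropy at most $s$. Total variation distance is $\mathrm{TV}$. For distributions on a finite set,
$$H(p,p')=\sum_x\Big(\sqrt{p(x)}-\sqrt{p'(x)}\Big)^2\le\mathrm{KL}(p'\|p).$$
Clipping cannot increase error, so we assume that recurrent models have outputs in $[-1,1]^d$.

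## B Theoretical Analysis

### B.1 Accuracy of the Sampler

*Proof of Lemma 4.2.* We work in the unit ball of a Hilbert space. Taking that space to be $\mathbb R$ gives the coordinatewise claim. Fix $q$, and abbreviate $a_j=a_q(j)$, $u_j=u_{t(q)}(j)$, $\pi_j=\pi_{t(q)}(j)$, $S=S_{t(q)}$ and $\alpha_j=\min(a_j,u_j)$.

The sum of $\alpha_jv_j/\pi_j$ over eligible positions has mean $\sum_j\alpha_jv_j$. Its variance is at most
$$\sum_{j:u_j>0}\frac{\alpha_j^2}{e^{mu_j}-1}\le\sum_j\frac{\alpha_j}{m}\le\frac1m .$$

An eligible position $j$ has been eligible since its arrival. It can therefore be missing from $S$ only if at least $k$ earlier positions were eligible when it arrived. That count is independent of $g_j$, and its mean and variance are at most $mK$. By Chebyshev's inequality it reaches $k$ with probability at most $1/m$. Hence
$$\mathbb E\Big\|\sum_{j\in S}\frac{\alpha_jv_j}{\pi_j}-\sum_j\alpha_jv_j\Big\|\le\frac1{\sqrt m}+\frac1m\le\frac\delta2 .\tag{2}$$

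The denominator in (1) changes the numerator by at most $(W-1)_+$ in norm. This has expectation at most $\delta/2$, by (2) with all values equal to the scalar $1$. Finally, $\|y_q-\sum_j\alpha_jv_j\|\le D_q(u)$. This proves the first bound.

The second readout is $V/W'$, where
$$V=\sum_{j\in S}\frac{a_jv_j}{\pi_j},\qquad W'=1-\sum_ja_j+\sum_{j\in S}\frac{a_j}{\pi_j},$$
and $0/0$ means $0$. Split $a_j=\alpha_j+(a_j-\alpha_j)$ and apply (2). Both $\mathbb E\|V-y_q\|$ and $\mathbb E|W'-1|$ are at most $2D_q(u)+\delta/2$. Since $\|V\|\le W'$, we have $\|V/W'-V\|\le|W'-1|$, and the second bound follows. ∎

### B.2 Duality

We use one convex program in two settings. The variable $u$ ranges over a cone $\mathcal U$, which is either the set of envelopes or a nonnegative orthant. There are finitely many masses $m_t(u)$, each a sum of coordinates. Each deficit $D_q(u)$ is a sum of terms $(a_q(j)-\text{a coordinate of }u)_+$ with distinct $j$. Given targets $r_q>0$, let
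$$K^*=\min\Big\{\max_t m_t(u):\ u\in\mathcal U,\ D_q(u)\le r_q\text{ for all }q\Big\}.$$

**Lemma B.1.** *There are an optimal $u$, a probability vector $\lambda$ and a vector $\mu\ge0$ such that:*

1. *$u$ minimizes $\sum_t\lambda_tm_t+\sum_q\mu_qD_q$ over $\mathcal U$;*
2. *$D_q(u)=r_q$ whenever $\mu_q>0$;*
3. *$K^*\le\|\mu\|_1$.*

*Proof.* Minimize a free variable $K$ subject to $m_t\le K$ and $D_q\le r_q$. The minimum is attained because coordinates can be truncated at one. The all-ones vector with large $K$ satisfies all these inequalities strictly, so Lagrange multipliers exist. Stationarity in $K$ gives $\sum_t\lambda_t=1$, and the optimality conditions give items 1 and 2.

By complementary slackness, the function in item 1 is at least $K^*$ at $u$. At zero it is at most $\|\mu\|_1$. This gives item 3. ∎

When applying the lemma we assume $K^*>0$, and consider only queries with $\mu_q>0$.

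### B.3 Information Analysis

**Lemma B.2.** *Let $P,P'$ be the laws of two finite Markov chains with the same initial state and kernels $P'_i(\cdot|x)\ll P_i(\cdot|x)$. Put*
$$\Delta=\sum_i\mathbb E_P\,H\big(P_i(\cdot|M_{i-1}),P'_i(\cdot|M_{i-1})\big).$$
*Then $\mathrm{TV}(P,P')\le4\sqrt\Delta$.*

*Proof.* Write the likelihood ratio of step $i$ as $(1+\xi_i)^2$ with $\xi_i\ge-1$, and let $L$ be the product of these ratios. Under $P$,
$$\sum_i\mathbb E\xi_i^2=\Delta,\qquad \mathbb E[\xi_i\mid\text{past}]=-\tfrac12\mathbb E[\xi_i^2\mid\text{past}].$$
Separating the martingale part gives $\mathbb E|\sum_i\xi_i|\le\sqrt\Delta+\Delta/2$. We also have
$$(1-L)_+\le2\Big|\sum_i\xi_i\Big|+4\sum_i\xi_i^2 .$$
This is immediate if $\sum_i\xi_i^2>1/4$. Otherwise it follows from $1-L\le-\log L$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Therefore
$$\mathrm{TV}(P,P')=\mathbb E(1-L)_+\le\min\{1,\,2\sqrt\Delta+5\Delta\}\le4\sqrt\Delta.\qquad∎$$

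Fix $\eta\in(0,1)$. A *decoy filling* of an interval of positions is specified by a family of participating queries. Each has a nonempty subset $T_q$ of the interval and a number $p_q>0$, subject to
$$\sum_{q:\,j\in T_q}p_q\le\eta\quad\text{for every }j.\tag{3}$$
Draw independent switches $X_{q,c}\sim\mathrm{Bernoulli}(p_q)$ for $c\in[d]$. Set $v_j[c]=1$ if $X_{q,c}=1$ for some $q$ with $j\in T_q$. Otherwise set $v_j[c]=-1$.

A *trial* is a decoy filling followed by a possibly empty interval that is filled independently. Its randomness is independent of the earlier input and of $\omega$. Let $M^-$ and $M^+$ be the model's states before and after it. Define
$$J=\mathrm I(X;M^+\mid M^-,\omega),$$
$$\Delta_{q,c}=\mathbb E\,H\Big(\mathrm{law}(M^+\mid M^-,\omega),\ \mathrm{law}(M^+\mid M^-,\omega,X_{q,c}=1)\Big).$$

**Lemma B.3.**

1. *Every trial satisfies $\sum_{q,c}p_q\Delta_{q,c}\le J$.*
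2. *Suppose the input up to $t(q)$ consists of independently filled consecutive intervals. Select some that are trials in which $q$ participates. Let $T$ be the union of their sets $T_q$, and let $\Delta(q,c)$ be the sum of their quantities $\Delta_{q,c}$. Then, for every $c$,*
$$a_q(T)\le e(q)+\eta+4\sqrt{\Delta(q,c)} .$$

*Proof.* The switches are independent given $(M^-,\omega)$, so
$$J\ge\sum_{q,c}\mathrm I(X_{q,c};M^+\mid M^-,\omega).$$
Write each term as an average of two divergences and keep the one for $X_{q,c}=1$. It is at least $p_q\Delta_{q,c}$. This proves item 1.

For item 2, define a second input law by forcing $X_{q,c}=1$ in every selected trial, and write $\mathbb E'$ for its expectation. This sets $v_j[c]=1$ on $T$ and changes nothing else. By (3),
$$\mathbb E'y_q[c]-\mathbb Ey_q[c]\ge2(1-\eta)a_q(T).$$
Given $\omega$, the states at the ends of the intervals form a Markov chain under either law. Lemma B.2 and Jensen's inequality give
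$$\mathbb E'\hat y_q[c]-\mathbb E\hat y_q[c]\le8\sqrt{\Delta(q,c)} .$$
Under each law the input is independent of $\omega$, so the means of $y_q[c]$ and $\hat y_q[c]$ differ by at most $e(q)$. Combine these inequalities and use $a_q(T)\le1$. ∎

### B.4 Scheduled Patterns

*Proof of Theorem 4.3.* Identify nodes with their depths.

**Step 1: a change of time.** Apply Lemma B.1 to envelopes, with $m_t=\sum_ju_t(j)$ and $r_q=e(q)+\delta$. Put
$$U_q=\{j:a_q(j)>u_{t(q)}(j)\}.$$
Item 2 of the lemma gives
$$a_q(U_q)\ge e(q)+\delta .\tag{4}$$
Adding the same small number to $u_j(j),\dots,u_t(j)$ preserves monotonicity. Item 1 therefore gives
$$\sum_{q:\ j\in U_q,\ t(q)\le t}\mu_q\le\lambda_j+\dots+\lambda_t .$$

Place token $j$ at $x_j=\sum_{t<j}\lambda_t$ and query $q$ at $x_q=\sum_{t\le t(q)}\lambda_t$. For every $j$ and $L\ge0$,
$$\sum_{q:\ j\in U_q,\ x_q-x_j\le L}\mu_q\le L .\tag{5}$$
To see this, apply the previous inequality at the time of the latest query in the sum. In particular, $\mu_q\le x_q-x_j\le1$ for $j\in U_q$.

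**Step 2: the grid and the input.** Set $b=\lceil28/\delta\rceil$ and $\eta=\delta/4$. Starting from the root cell $[0,b)$, repeatedly divide every cell into $b$ equal half-open children. Stop at a common leaf length of at most $\min_q\mu_q/b$.

Write $A^\uparrow$ for the parent of a cell $A$, and $A^0$ for its first child. Call a cell *later* if it is neither the root nor a first child. For a later cell $A$, let $\mathrm{gap}(A)$ be the possibly empty interval between $(A^\uparrow)^0$ and $A$.

Translate all tokens and queries by $\theta\in[1,2)$, so that they lie in $[1,3)$. For $j\in U_q$, let $A$ be the largest cell containing $q$ but not $j$. It exists, is later and is not a leaf, because $x_q-x_j\ge\mu_q$. Call $j$ *bad for $q$* if $j$ lies in $(A^\uparrow)^0$ or $q$ lies in $A^0$.

Take $\theta$ uniform and write $x=x_q-x_j$. The shift is uniform modulo each cell length $L\le1$.

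- The first bad event is impossible when $A^\uparrow$ is the root. For $|A^\uparrow|=L\le1$, it requires $L>x$. It also requires $j$ to lie in the first child, within $x$ of its right endpoint. This has probability at most $\min(1/b,x/L)$.
- The second bad event, for $|A|=L$, requires $bL>x$. It also requires $q$ to lie within $\min(L/b,x)$ of the left endpoint of $A$. This has the same probability bound.

Summing over lengths $L>x$ gives at most $1/b+1/(b-1)\le3/b$. The second event allows one further length. So $j$ is bad for $q$ with probability at most $7/b$. Fix a shift for which
$$\sum_q\mu_q\,a_q(\{j\in U_q:j\text{ is bad for }q\})\le\frac7b\|\mu\|_1 .\tag{6}$$

For each later cell $A$ that is not a leaf, define a decoy filling of the tokens in $\mathrm{gap}(A)$ by
$$T_{q,A}=U_q\cap\mathrm{gap}(A),\qquad p_{q,A}=\frac{\eta\mu_q}{b|A|}.$$
The participants are the queries in $A\setminus A^0$ with $T_{q,A}\ne\emptyset$. Condition (3) follows from (5) with $L=b|A|$. For a later leaf there are no participants, so its gap is filled with $-1$.

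We now define two random fillings together, by induction on the size of a cell $B$.

- $\mathrm{Path}(B,z)$, for a leaf $z\subseteq B$, fills the part of $B$ to the left of $z$. For every later cell $A$ with $z\subseteq A\subsetneq B$, use $\mathrm{Fill}((A^\uparrow)^0)$ on $(A^\uparrow)^0$ and the decoy filling on $\mathrm{gap}(A)$. These pieces tile the required interval. Fill them independently.
- $\mathrm{Fill}(B)$ picks a uniform leaf $z\subseteq B$, uses $\mathrm{Path}(B,z)$, and fills the rest of $B$ with $-1$.

Let $\mathcal D_z$ be $\mathrm{Path}([0,b),z)$. For a later cell $A$, the law of the input before $\mathrm{gap}(A)$ is the same under every $\mathcal D_z$ with $z\subseteq A$.

If $A$ is not a leaf, define *trial $A$* using that law for the earlier input. The trial consists of the decoy filling of $\mathrm{gap}(A)$, followed by $\mathrm{Fill}(A^0)$. Denote its switches by $X^A$ and its quantities by $J_A$ and $\Delta^A_{q,c}$.

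**Step 3: all scales share one state.** Under $\mathcal D_z$, let $M^z$ be the state after the tokens to the left of $z$. For a later cell $A\supseteq z$, let $Y_A$ consist of $\omega$ and all random choices in the pieces before $\mathrm{gap}(A)$. Put
$$J(A,z)=\mathrm{Ent}(M^z\mid Y_A)-\mathrm{Ent}(M^z\mid Y_A,X^A).$$
If $A'\subsetneq A$ is another later cell containing $z$, then $Y_{A'}$ includes $(Y_A,X^A)$. The entropies therefore telescope, giving
$$\sum_{A\supseteq z,\ A\text{ later}}J(A,z)\le s .\tag{7}$$

In trial $A$, let $Z$ be the leaf chosen by $\mathrm{Fill}(A^0)$. It is independent of $(X^A,Y_A)$. Given $Z=z$, the pieces to the left of $z$ have exactly the law $\mathcal D_z$. The remaining values in the trial are constant, so $M^+$ is a function of $(M^Z,Z,\omega)$. Also, the law of $(X^A,M^+)$ given $Y_A$ depends only on $(M^-,\omega)$. By data processing,
$$J_A=\mathrm I(X^A;M^+\mid Y_A)\le\mathrm I(X^A;M^Z\mid Y_A,Z)=\frac b{|A|}\sum_{z\subseteq A^0}|z|\,J(A,z).$$
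Sum over later non-leaf cells $A\subseteq[1,3)$. Their leaves have total length at most two, so (7) yields
$$\sum_A|A|\,J_A\le2bs .\tag{8}$$

**Step 4: changing one answer.** Let $\Delta(q,c)$ be the sum of $\Delta^A_{q,c}$ over the trials in which $q$ participates. All these cells lie in $[1,3)$. Lemma B.3(1) and (8) give
$$\sum_{q,c}\mu_q\Delta(q,c)\le\sum_A\frac{b|A|}{\eta}J_A\le\frac{2b^2s}{\eta}.\tag{9}$$

Fix $q$ and let $z$ be its leaf. Every token to the left of $z$ has index at most $t(q)$. Fill these tokens by $\mathcal D_z$, and fill the remaining positions up to $t(q)$ with $-1$.

If $q$ participates in trial $A$, the child of $A$ containing $z$ is later. In this input, $\mathrm{gap}(A)$ is therefore followed by an independent $\mathrm{Fill}(A^0)$. So all the trials of $q$ occur as disjoint intervals, each with the law of the earlier input specified in Step 2. Their sets $T_{q,A}$ cover every element of $U_q$ that is not bad for $q$.

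By (4) and Lemma B.3(2),
$$\delta\le a_q(\{j\in U_q:j\text{ is bad for }q\})+\eta+4\sqrt{\Delta(q,c)} .$$
Average with $q$ drawn proportionally to $\mu$ and $c$ uniform. Equations (6) and (9), with Jensen's inequality, give
$$\delta\le\frac\delta4+\frac\delta4+4\sqrt{\frac{8b^2s}{\delta d\|\mu\|_1}} .$$
Thus
$$K^*\le\|\mu\|_1\le\frac{512\,b^2s}{d\delta^3}\le\frac{Cs}{d\delta^5}.$$
For the sampler, apply this bound and Lemma 4.2, each with $\delta/2$. ∎

### B.5 Online Simulation

*Proof of Theorem 4.4.* First fix a block length $L$ and $\gamma\in(0,1)$. Each node $t$ whose depth is a positive multiple of $L$ completes a block, consisting of its last $L$ positions. Give this block its own nonnegative vector $u^t$, of mass $m_t=\sum_ju^t(j)$. Let $D_q$ be the sum of $(a_q(j)-u^t(j))_+$ over all blocks completed on the path to $t(q)$, and over their positions.

We claim that one can achieve
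$$D_q\le e(q)+\gamma\ \text{ for all }q,\qquad \max_tm_t\le K_0:=\frac{128s}{d\gamma^3}.\tag{10}$$
If there are no blocks, there is nothing to prove. Otherwise apply Lemma B.1 with targets $e(q)+\gamma$. For a query at or below $t$, let $T_{q,t}$ be the set of positions in the block with $a_q(j)>u^t(j)$. Increasing the coordinate $u^t(j)$ shows that
$$\sum_{q:\,j\in T_{q,t}}\mu_q\le\lambda_t .$$

Make each block a trial, with participants those $q$ for which $T_{q,t}\neq\emptyset$, and with $\eta=\gamma/2$ and $p_{q,t}=\eta\mu_q/\lambda_t$. The last inequality shows that $\lambda_t>0$ whenever there is a participant, and that (3) holds. Fill the blocks independently, and fill a query's incomplete final block with $-1$.

The law of a trial and its earlier input depends only on $t$, and $J_t\le s$. Lemma B.3(1) gives
$$\sum_{q,c}\mu_q\Delta(q,c)\le\sum_t\frac{\lambda_tJ_t}\eta\le\frac s\eta .$$
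The sets $T_{q,t}$ have total $a_q$-weight at least $D_q=e(q)+\gamma$. Averaging Lemma B.3(2) as before gives
$$\gamma\le\eta+4\sqrt{\frac{s}{\eta d\|\mu\|_1}}.$$
Hence $K^*\le\|\mu\|_1\le K_0$, which proves (10).

Now set $b=\lceil n^{1/(h+1)}\rceil$ and $\gamma=\delta/(2h)$. Apply (10) for each of $L=b,b^2,\dots,b^h$. Let $u_t(j)$ be the minimum of $1$ and the scores of $j$ in all blocks containing it that have been completed by $t$. This is an envelope, and its deficit is at most $h(e(q)+\gamma)$.

Every prefix splits into at most $b$ completed blocks of each length and fewer than $b$ further positions. So the mass is at most $b(1+hK_0)$. Apply Lemma 4.2 with $\delta/2$. ∎

### B.6 Online Separation

The pattern has $h$ classes of tokens, whose relevance is revealed after increasing delays. A sampler must prepare for all of them. A recurrent model can do better because the values in a slowly revealed class are either nearly constant across possible answers, or narrow down which faster choices matter.

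*Proof of Theorem 4.5.* Choose $\gamma\le\delta/5$ with $1/\gamma$ an integer. Let $R$ be a large integer. Implicit constants may depend on $h$ and $\gamma$.

**The pattern.** For $0\le\ell<h$, put
$$N_\ell=R^{h-1-\ell},\qquad B_\ell=R^3N_\ell .$$
There are $N_0$ rounds. For each $\ell$, they are divided into $N_\ell$ *epochs of level $\ell$*, each of $R^\ell$ consecutive rounds.

A round contains $B_\ell$ *packets* of class $\ell$, in the order $\ell=h-1,\dots,0$, followed by one separator token. A packet consists of $R^3$ consecutive tokens indexed by $[R^2]\times\mathbb Z_R$. Thus $n\le3R^{2h+4}$.

The separator ending an epoch of level $\ell$ reveals, as part of the context, a choice
$$\chi_\ell=(i_\ell,\sigma_\ell)\in[B_\ell]\times\mathbb Z_R .$$
There is no other branching. Each round inherits choices $\chi_0,\dots,\chi_{h-1}$ from the epochs containing it.

Assign a word $\phi(\psi)\in\mathbb Z_R^{R^2}$ to every possible tuple $\psi=(\chi_0,\dots,\chi_{\ell-1})$ with $0\le\ell<h$. Put
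$$E(\psi,\sigma)=\{(r,\phi(\psi)_r+\sigma):r\in[R^2]\}.$$
We choose the words so that
$$|E(\psi,\sigma)\cap E(\psi',\sigma')|\le(1+\gamma^2/2)R\quad\text{whenever }(\psi,\sigma)\ne(\psi',\sigma').\tag{11}$$
Independent uniform words work for large $R$. Indeed, the intersection is empty if $\psi=\psi'$, and otherwise its size is binomial with mean $R$. Chernoff's bound and a union bound over $R^{O(h^2)}$ pairs give (11) with positive probability.

Each complete context has one query, at its end. In every round and for every class $\ell$, it reads the entries $E((\chi_0,\dots,\chi_{\ell-1}),\sigma_\ell)$ of packet $i_\ell$. Its answer is the uniform average of all entries read.

**Samplers fail.** Draw all choices independently and uniformly. Consider an epoch of level $\ell$. Just before its last separator, the cache holds at most $k$ class-$\ell$ tokens from that epoch, and no others can return later. Condition on the seed and all choices except this epoch's $\chi_\ell$. Each of those tokens is read with probability $1/(B_\ell R)$.

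The final cache therefore meets the support of the query with probability at most
$$\sum_\ell\frac{N_\ell k}{B_\ell R}=\frac{hk}{R^4}.$$
Fix a context for which this bound holds over the seed alone. Consider the two inputs equal to $+1$ and to $-1$ on the support, and zero elsewhere. Their answers differ by two. The sampler returns the same output on both whenever it misses the support. On one of them its error is at least
$$1-hk/R^4 .\tag{12}$$

**An approximation to the answer.** The recurrent model rounds each value to a multiple of $\gamma$ in $[-1,1]$. This costs at most $\gamma$, and from now on all values are rounded.

For a packet $P$ of class $\ell$ and a tuple $\psi$ of length $\ell$, let $y_P(\psi,\sigma)$ be the average over $E(\psi,\sigma)$. Say that $P$ *flags* $\psi$ if, for some $\sigma$, this differs from the mean of $P$ by more than $\gamma$.

A packet flags at most $4R/\gamma^2$ tuples. To prove this, use the uniform probability measure on its entries and put $f_{\psi,\sigma}=R\,\mathbf 1_{E(\psi,\sigma)}-1$. The inner product of $f_{\psi,\sigma}$ with the values is the deviation from the mean. These functions have squared norms at most $R$, and pairwise inner products at most $\gamma^2/2$ by (11). If $L$ of the deviations have the same sign and magnitude greater than $\gamma$, Cauchy–Schwarz gives
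$$L^2\gamma^2\le LR+L^2\gamma^2/2 .$$
So $L\le2R/\gamma^2$ for each sign.

Define the *baseline* $\bar y_P(\psi)$ to be zero if $P$ flags $\psi$, and the mean of $P$ otherwise. Call a nonempty tuple *announced* in a round if it is an initial segment, possibly the whole, of a tuple flagged in that round. Its *witness* is the last packet of the round that flags such an extension. The witness of a tuple of length $\ell+1$ has class greater than $\ell$, so it arrives before class $\ell$.

For the true choices in round $\tau$, let $y_{\tau,\ell}$ be the average read from class $\ell$, and let $\bar y_{\tau,\ell}$ be the corresponding baseline. Define
$$y'=\frac1{hN_0}\sum_{\tau,\ell}\Big(\bar y_{\tau,\ell}+\mathbf 1\big[(\chi_0,\dots,\chi_\ell)\text{ is announced in }\tau\big]\,(y_{\tau,\ell}-\bar y_{\tau,\ell})\Big).\tag{13}$$
Compare a summand with $y_{\tau,\ell}$.

- If its tuple is announced, they are equal.
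- If the selected packet does not flag $(\chi_0,\dots,\chi_{\ell-1})$, they differ by at most $\gamma$.
- In the remaining case they differ by at most one. This occurs for at most one class per round, because a flag of the true prefix announces the true tuples of all lower classes.

Hence $y'$ is within $1/h+\gamma$ of the answer on the rounded values.

**The recurrent model.** The seed marks each packet independently with probability $\rho=1/(\gamma^2N_0)$, which is at most one for large $R$. The model buffers the current packet. When a packet $P$ of class $\ell$ and index $i$ is complete, it does the following.

1. It deletes the current round's records for all nonempty initial segments of the tuples flagged by $P$. If $P$ is marked, it then opens one record for each such segment.
2. In every record of the current round of the form $(\psi,(i,\sigma))$, with $\psi$ of length $\ell$, it stores $y_P(\psi,\sigma)-\bar y_P(\psi)$.
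3. If $P$ is marked, it keeps the mean of $P$ and its flagged tuples until the current epoch of level $\ell-1$ ends. The true prefix $\psi$ for that round is then known, and it replaces these data by $\bar y_P(\psi)$. For $\ell=0$ it computes the baseline at once.

Stored items carry their round and index. At the end of an epoch of level $\ell$, the model adds to an accumulator the class-$\ell$ baselines and the records of length $\ell+1$ that match the true choices for their rounds. It then discards all baselines of that class and records of that length. Its final output is the accumulator divided by $\rho hN_0$, clipped to $[-1,1]$.

A baseline in (13) is counted exactly when its packet is marked. A correction is counted exactly when its witness is marked. Before clipping, the output is therefore unbiased for $y'$.

Different rounds contribute independently. Each contributes at most $2h$ terms of magnitude at most one, and each term is present with probability $\rho$. By Minkowski's inequality, a round's contribution has second moment at most $4h^2\rho$. The variance before clipping is thus at most $4/(\rho N_0)=4\gamma^2$.

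**Its memory.** In an epoch of level $\ell$, the expected number of marked packets of class $\ell$ is
$$\rho R^\ell B_\ell=R^3/\gamma^2 .$$
For all higher classes together it is at most $2R^2/\gamma^2$. By Chernoff's bound, with probability at least $1-\gamma$ none of these counts exceeds twice its stated bound, in any epoch. This event depends only on the seed. If it fails, the model stores nothing and answers zero.

Otherwise there are $O(R^3)$ baselines at any time. All live records of length $\ell+1$, and all flagged lists of class $\ell+1$, come from marked packets of class greater than $\ell$ in the current epoch of level $\ell$. There are $O(R^2)$ such packets, each supplying $O(R)$ items. Every item, and the accumulator, takes $O(\log R)$ bits, since all averages are integer multiples of $\gamma/R^3$. The buffer takes $O(R^3)$ bits. Thus
$$s=O(R^3\log R).$$

Adding the errors from rounding, (13), sampling and the failure event gives
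$$\gamma+(1/h+\gamma)+2\gamma+\gamma\le1/h+\delta .$$
Finally, $s\,n^{1/(2h+5)}=o(R^4)$, so (12) is at least $1-\delta$ for large $R$. ∎

### B.7 Proofs of the Consequences

*Proof of Corollary 5.1.* The first inequality is Theorem 4.3. For the second, apply Lemma 4.2 with $\delta/2$ to values rounded to accuracy $\delta/2$. The cached positions are determined by the context and seed, so the state needs to hold only the rounded values. ∎

*Proof of Corollary 5.2.* A feasible $f$, extended by zero, gives the envelope $u_t(j)=f_{t-j}$ at every length.

Conversely, take an optimal envelope at length $n\ge w$, truncated at one. Let $f^{(n)}_i$ be the average of $u_t(t-i)$ over $w\le t\le n$. Its sum is at most the mass of the envelope, and convexity gives $\sum_i(a_i-f_i^{(n)})_+\le\varepsilon$. Monotonicity of the envelope gives
$$f^{(n)}_{i+1}\le f^{(n)}_i+\frac1{n-w+1}.$$
Any limit point as $n\to\infty$ is therefore feasible, with sum at most the supremum of the optimal masses. ∎

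*Proof of Proposition 5.3.* The model outputs $\sum_j\beta_q(j)v_j$ for some vector $\beta_q$, and $e(q)=\|a_q-\beta_q\|_1$. Queries with $e(q)>1$ can be ignored, since every deficit is at most one. The remaining queries have $\|\beta_q\|_1\le2$.

Let $u_t(j)$ be the maximum of $|\beta_q(j)|$ over the remaining queries at or below $t$, or zero if there are none. This is an envelope with $D_q(u)\le e(q)$.

The restrictions of these vectors to the first $|t|$ positions factor through the state at $t$. They therefore lie in a subspace of $\ell_1$ of dimension at most $r$. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors $w_i$ in which every coefficient of a vector is at most its norm in absolute value. Hence $u_t(j)\le2\sum_i|w_i(j)|$, and the mass is at most $2r$. Apply Lemma 4.2. ∎
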